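# Saddlepoint Expansions of Every Order for Modified Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, MacEachern and Jung (2012) modified quantile regression by giving each case its own parameter and attaching an $\ell_2$ penalty of size $\lambda$ to these parameters. They showed that the estimator has the usual normal limit when $\lambda=cn^\alpha$ with $\alpha>1/3$. We replace this limit by a saddlepoint expansion of the density, of any order and with relative error. For bounded covariates the expansion is uniform over a fixed neighborhood of the target, so it covers large deviations. The design is fixed and may be a lattice, the errors may be heteroscedastic, and no Cramér condition is imposed.

The near-discreteness of the score adds one remainder, which is $O(n^{-1/2}e^{-cn/\lambda})$ in the center of the distribution. Expansions of every order therefore hold for all bounded, well-conditioned designs when $0<\alpha<1$. They can fail when $\alpha\ge1$, and the exponent in our bound is attained.

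## 1. Introduction

Inference for regression quantiles usually rests on a normal approximation. For smooth estimators, such an approximation can be refined by saddlepoint methods, which control relative error far into the tails (Daniels, 1954; Field, 1982; Almudevar, Field and Robinson, 2000). The regression quantiles of Koenker and Bassett (1978) are harder to treat. Given the covariates, their score is a discrete sum whose fine behavior depends on the arithmetic of the design.

Earlier refinements have accordingly restricted the design. Hall and Welsh (1989) related the rate of convergence in $L_1$ regression to moments of the design, and gave an Edgeworth expansion when the design points are not too clumped. De Angelis, Hall and Young (1993) worked with random covariates, and Spady (1991) developed saddlepoint formulas for regression estimators. The closest result to ours is that of Portnoy (2012). For bounded covariates satisfying a Cramér-type condition, he approximated the density by a normal one with relative error $O(n^{-1/2}\log^{3/2}n)$, within $O(\sqrt{\log n})$ standard errors of the target.

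Another approach is to change the loss. Lee, MacEachern and Jung (2012), hereafter LMJ, rounded the corner of the check loss over an interval of length $h=1/\lambda$ by penalizing case-specific parameters. Their loss is a convolution smoothing of the check loss, a class studied since by Kaplan and Sun (2017), Fernandes, Guerre and Horta (2021) and He et al. (2023). For symmetric kernels, this work already shows that $h=o(n^{-1/4})$ suffices for the normal limit. Its linear approximations leave a standardized remainder of about $(nh)^{-1/2}$. The Edgeworth expansions of Horowitz (1998) and Kaplan and Sun (2017) concern smoothed test statistics with random covariates.

This paper shows that a small modification of the loss removes the need for any arithmetic condition on the design, and it determines how small the modification may be. Section 2 describes the estimator and its saddlepoint density. Section 3 gives the expansion and its consequences for the theorem of LMJ. Section 4 shows through examples that the dependence on $\lambda$ is sharp, and Section 5 discusses the scope of the results. The longer proofs are in the Appendix.

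## 2. Modified Quantile Regression

Suppose that $y_i=x_i^\top\beta(q)+u_i$, $i=1,\ldots,n$, with nonrandom $x_i\in\mathbb R^p$ and independent errors. The error $u_i$ has c.d.f. $F_i$, with $F_i(0)=q\in(0,1)$, and density $f_i$ near zero. The dimension $p$ is fixed. We write $|\cdot|$ for the Euclidean norm and $x_{\max}=\max_i|x_i|$.

### 2.1 The Estimator

Let $h=1/\lambda$ and $I=[q-1,q]$. Put $R(w)=qw/(1-q)$ for $w<0$ and $R(w)=(1-q)w/q$ for $w\ge0$. The derivative of the effective loss $\rho_q^\gamma$ of LMJ can be written as

$$
\psi(u)=q-\int_I 1\{u<hR(w)\}\,dw. \tag{1}
$$

Note that $\int_IR=0$ and $\int_IR^2=q(1-q)/3$. We allow $\lambda=\infty$, which gives the check loss. The objective function and the score are

$$
L(\beta)=\sum_i\rho_q^\gamma(y_i-x_i^\top\beta),\qquad S(\beta)=\sum_ix_iw_i,\qquad w_i=\psi(y_i-x_i^\top\beta).
$$

The minimizer of $L$ need not be unique. Let $\Omega$ be any bounded random vector with a density, independent of the data. We define $\hat\beta$ to be the minimizer with the smallest value of $\Omega^\top\beta$, which is almost surely unique. The target $\beta_\lambda$ is the solution of $ES(\beta)=0$.

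### 2.2 The Saddlepoint Density

For $\beta$ near $\beta_\lambda$, define

$$
K(t)=\sum_i\log Ee^{t^\top x_iw_i},\qquad
A(t)=\sum_ix_ix_i^\top\frac{\int_Ie^{t^\top x_iw}f_i\big(x_i^\top(\beta-\beta(q))+hR(w)\big)\,dw}{Ee^{t^\top x_iw_i}}.
$$

Let $\tau=\tau(\beta)$ solve $\nabla K(\tau)=0$. The saddlepoint density, in the form given by Field (1982), is

$$
\tilde\pi(\beta)=(2\pi)^{-p/2}e^{K(\tau)}\frac{\det A(\tau)}{\{\det\nabla^2K(\tau)\}^{1/2}}.
$$

To describe the higher-order terms, set $V_\tau=\nabla^2K(\tau)/n$ and

$$
\Psi(\varepsilon,z)=\exp\left\{\frac{K(\tau+\mathrm i\varepsilon z)-K(\tau)}{n\varepsilon^2}+\frac{z^\top V_\tau z}{2}\right\}\frac{\det A(\tau+\mathrm i\varepsilon z)}{\det A(\tau)}.
$$

The Taylor coefficients of $\Psi$ at $\varepsilon=0$ are polynomials in $z$. Let $c_j(\beta)$ be the mean of the coefficient of $\varepsilon^{2j}$ when $z\sim N(0,V_\tau^{-1})$. The approximation of order $r$ is

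$$
\tilde\pi_r(\beta)=\tilde\pi(\beta)\Big\{1+\sum_{1\le j<r/2}c_j(\beta)n^{-j}\Big\}.
$$

In particular, $\tilde\pi_1=\tilde\pi_2=\tilde\pi$.

## 3. Distribution of the Estimator

### 3.1 Expansion of the Density

Fix an integer $r\ge1$ and a constant $B\ge1$. We use the following conditions.

- **(A-1)** On $[-1/B,1/B]$, each $u_i$ has a density $f_i$ with $1/B\le f_i\le B$ and Lipschitz constant at most $B$.
- **(A-2)** The smallest eigenvalue of $D_{0n}=n^{-1}\sum_ix_ix_i^\top$ is at least $1/B$.
- **(A-3)** $n^{-1}\sum_i|x_i|^{r+2}\le B$.

Condition (A-1) is a locally uniform version of conditions (C-1) and (C-2) of LMJ. Condition (A-3) strengthens their (C-5), $x_{\max}=o(\sqrt n)$, to the customary moment condition for an error of order $n^{-r/2}$.

The distance of the score from discreteness is measured by

$$
\kappa=\kappa(\beta)=\inf_{|t|\ge t_0}\sum_i\{1-|\varphi_i(t^\top x_i)|\},\qquad
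\varphi_i(s)=\frac{Ee^{(\tau^\top x_i+\mathrm is)w_i}}{Ee^{\tau^\top x_iw_i}},
$$

where $t_0=1/(2B^2)$. Nothing is assumed about $\kappa$. A lower bound for it is part of the theorem.

**Theorem 1.** *Assume (A-1)–(A-3). There are positive constants $\delta,c,C,n_0$, depending only on $p,q,r,B$, such that the following holds for $n\ge n_0$ and $(x_{\max}/\delta)^{1/2}\le\lambda\le\infty$.*

*The target $\beta_\lambda$ exists and is unique. On $\mathcal N=\{\beta:x_{\max}|\beta-\beta_\lambda|<\delta\}$, the saddlepoint exists, $|c_j|\le C$ for $j<r/2$, and $\hat\beta$ has a density $\pi_n$ satisfying*

$$
\frac{|\pi_n(\beta)-\tilde\pi_r(\beta)|}{\tilde\pi(\beta)}
\le C\Big\{n^{-r/2}+\big(n^{-1/2}+|\beta-\beta_\lambda|\big)(1+\kappa)^{3p}e^{-\kappa}\Big\}. \tag{2}
$$

*Moreover, $\kappa\ge cn/\lambda$ on $\mathcal N$, and $P(\hat\beta\notin\mathcal N)\le C\exp(-cn/x_{\max}^2)$.*

The Appendix contains the proof.

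Suppose now that $\lambda$ is proportional to $n^\alpha$. The lower restriction on $\lambda$ holds eventually if $\alpha>1/(2r+4)$. With bounded covariates it holds for every $\alpha>0$, and also for a large fixed $\lambda$. If in addition $\alpha<1$, the last term of (2) is smaller than every power of $n^{-1}$, and

$$
P(\hat\beta\in E)=\{1+O(n^{-r/2})\}\int_E\tilde\pi_r
$$

uniformly over Borel sets $E\subset\mathcal N$. With bounded covariates, $r$ is arbitrary and $\mathcal N$ has radius bounded away from zero. The statement then includes events of exponentially small probability.

The constants do not depend on the law of $\Omega$. Letting $\Omega$ concentrate at $\pm a$ selects, in the limit, the extreme values of $a^\top\beta$ over the set of minimizers. Hence the resulting bounds on the c.d.f. of a contrast apply to any choice of minimizer.

### 3.2 Normal Approximation

Let $D_\lambda=A(0)/n$ and $V_\lambda=\nabla^2K(0)/n$, both computed at $\beta_\lambda$, and put $\Sigma_\lambda=D_\lambda^{-1}V_\lambda D_\lambda^{-1}$. With $D_{1n}=n^{-1}\sum_if_i(0)x_ix_i^\top$, the matrix $\Sigma_\infty=q(1-q)D_{1n}^{-1}D_{0n}D_{1n}^{-1}$ is the finite sample version of the covariance in Theorem 2 of LMJ. Write $\phi(\cdot\,;\Sigma)$ for the $N(0,\Sigma)$ density.

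**Proposition 2.** *Under the conditions of Theorem 1 with $r=1$, the density of $\sqrt n(\hat\beta-\beta_\lambda)$ is*

$$
\phi(z;\Sigma_\lambda)\left\{1+O\left(\frac{1+|z|^3}{\sqrt n}\right)\right\},\qquad |z|\le cn^{1/6}. \tag{3}
$$

*The total variation distance $d_n$ between the law of $\sqrt n(\hat\beta-\beta(q))$ and $N(0,\Sigma_\infty)$ satisfies*

$$
c\min\{1,\sqrt n|\beta_\lambda-\beta(q)|\}-C(n^{-1/2}+h)\le d_n\le C(n^{-1/2}+\sqrt n\,h^2). \tag{4}
$$

*If also $f_i(u)=f_i(0)+f_i'(0)u+o(|u|)$ uniformly and $h\to0$, then*

$$
\beta_\lambda-\beta(q)=-\frac{q(1-q)}6h^2D_{1n}^{-1}\frac1n\sum_if_i'(0)x_i+o(h^2). \tag{5}
$$

When $D_{0n}$ and $D_{1n}$ converge, the conclusion of LMJ thus holds for $\alpha>1/4$. This range includes the value $0.3$ that they chose by simulation. If $n^{-1}\sum_if_i'(0)x_i$ stays away from zero, the conclusion fails at $\alpha=1/4$, and $d_n\asymp n^{1/2-2\alpha}$ for $1/4<\alpha<1/2$. At $\lambda=\infty$, (3) contains Portnoy's approximation at a fixed quantile, over a wider range and without his Cramér-type condition.

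For the limit law alone, $x_{\max}=o(\sqrt n)$ can replace (A-3). Indeed, by (1) and (A-1), uniformly for bounded $z$,

$$
n^{-1/2}\Big[S\big(\beta(q)+z/\sqrt n\big)-\sum_ix_i(q-1\{u_i<0\})\Big]
$$

has mean $-D_{1n}z+O(x_{\max}/\sqrt n+\sqrt nh^2)$ and variance $O(x_{\max}/\sqrt n+h)$. For $\alpha>1/4$, integration along rays gives the same quadratic limit as for the check loss. The convexity argument of Pollard (1991), used by LMJ, then applies.

## 4. Examples

### 4.1 Median Regression with Replicated Designs

For factorial and other replicated designs, the exponent in (2) has a simple bound. Let

$$
\Lambda_n=\min_{e\ne0}\sum_{i:\,e^\top x_i\ne0}f_i(0).
$$

This is the least total weight of cases whose removal makes the design singular.

**Proposition 3.** *In Theorem 1, let $q=1/2$ and $\lambda\ge\sqrt n$, and let the $x_i$ lie in a fixed finite set. With $C$ depending also on that set,*

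$$
\sup_E\Big|P(\hat\beta\in E)-\int_{E\cap\mathcal N}\tilde\pi_r\Big|
\le C\big\{n^{-r/2}+n^{-1/2}(1+\Lambda_n/\lambda)^{3p}e^{-\Lambda_n/\lambda}\big\}. \tag{6}
$$

### 4.2 The Location Model

The next result gives a matching lower bound.

**Proposition 4.** *Let $p=1$, $x_i=1$ and $2\le\lambda\le\infty$. Let $nq$ be an integer and let the $u_i$ be uniform on $[-q,1-q]$. The smallest and largest minimizers satisfy*

$$
P\{\hat\beta^-\le\beta(q)\}-P\{\hat\beta^+\le\beta(q)\}\ge c\,n^{-1/2}(1-1/\lambda)^n .
$$

To see this, consider the event that $nq$ errors are below $-qh$ and the rest are above $(1-q)h$. On this event $S$ vanishes near $\beta(q)$, so $\hat\beta^-<\beta(q)<\hat\beta^+$. Its probability is

$$
P_n=\binom n{nq}q^{nq}(1-q)^{n-nq}(1-h)^n,
$$

and Stirling's formula completes the proof.

Theorem 1 covers both minimizers, since $\Omega$ may be taken positive or negative. No approximation can be within less than $P_n/2$ of both c.d.f.'s. For $\alpha\ge1$, the error $n^{-1/2}$ therefore cannot be improved.

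For $q=1/2$ we have $\Lambda_n=n$, and the last term in (6) is attained up to the factor $(1+n/\lambda)^3$. This gives a threshold with an exact constant. For $r\ge2$ and $\epsilon>0$, accuracy $O(n^{-r/2})$ holds for the designs of Proposition 3 when

$$
\Lambda_n/\lambda\ge(1+\epsilon)\frac{r-1}2\log n.
$$

It fails in this example when $\Lambda_n/\lambda\le(1-\epsilon)\frac{r-1}2\log n$.

The obstruction persists when the minimizer is unique. Take $q\ne1/2$ and replace $x_1$ by $1+\zeta$, with $0<|\zeta|<1$. On any interval where $S$ is constant, its value is an integer plus $\zeta w_1$ and so is nonzero. The minimizer is then unique. On the event above, $S(\beta(q))=\zeta w_1$, and $w_1<0$ with conditional probability $q$. The limits of $P\{\hat\beta\le\beta(q)\}$ as $\zeta\downarrow0$ and $\zeta\uparrow0$ thus differ by $|1-2q|P_n$, whereas $\tilde\pi_r$ is continuous in $\zeta$.

Finally, without the modification the relative error need not tend to zero. Take the ordinary sample median with $n$ odd, a common error c.d.f. $F$ and $\beta(q)=0$. Then $e^\tau=F(\beta)/\{1-F(\beta)\}$, and the formula for the density of an order statistic gives

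$$
\pi_n(\beta)/\tilde\pi(\beta)\longrightarrow(\tau/2)/\sinh(\tau/2).
$$

This limit is below 1 for $\beta\ne0$. By Theorem 1, the ratio tends to 1 uniformly on $\mathcal N$ as soon as $\lambda=o(n)$.

## 5. Discussion

The penalty parameter governs two separate effects. Bias sets the lower limit $\alpha>1/4$ for centering at the true quantile. Discreteness sets the upper limit $\alpha<1$ for higher-order approximation. About $n/\lambda$ residuals fall in the interval of quadratic adjustment, and a sufficiently large multiple of $\log n$ such residuals supports an expansion of any given order.

The proof begins with an exact density formula of the kind used by Koenker and Bassett (1978), Skovgaard (1990) and Jensen and Wood (1998). Perturbation of the score and the Cauchy–Binet formula also appear in Portnoy (2012). The additional ingredient is identity (13) below, a relative of the Piola identity for cofactor matrices. Because the Jacobian is the derivative of the score, the jumps in the density formula nearly cancel, whatever the arithmetic of the design.

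Our results take $p$ fixed and $\lambda$ nonrandom, and $\tilde\pi_r$ involves the unknown error distributions. Studentized statistics and data-driven penalties would need further work.

## Appendix

Take $\beta(q)=0$ without loss of generality, and write $\Delta=\beta-\beta_\lambda$ and $\eta=n^{-1/2}+|\Delta|$. The constants $c,C$ may change from line to line. The conditions give

$$
n^{-1}\sum_i|x_i|^3\le B,\qquad B^{-1/2}\le x_{\max}\le(Bn)^{1/3},\qquad h^2x_{\max}\le\delta .
$$

The Fourier transform of a measure $\nu$ is $\hat\nu(t)=\int e^{\mathrm it^\top v}\nu(dv)$.

### A.1 The Saddlepoint

**Lemma 5.** *For small $\delta$, $\beta_\lambda$ exists, is unique and satisfies $|\beta_\lambda|\le Ch^2$. For $\beta\in\mathcal N$, the saddlepoint exists and is unique, $|\tau|\le C|\Delta|$ and $x_{\max}|\tau|\le1$. The eigenvalues of $A(\tau)/n$ and $V_\tau$ lie in $[c,C]$, and*

$$
\tilde\pi(\beta)=\phi(\Delta;\Sigma_\lambda/n)\,e^{O(|\Delta|+n|\Delta|^3)}\le Cn^{p/2}e^{-cn|\Delta|^2}. \tag{7}
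$$

*With probability at least $1-C\exp(-cn/x_{\max}^2)$, all minimizers of $L$ lie in $\mathcal N$.*

*Proof.* Suppose $x_{\max}|\beta|+h<1/(2B)$. Then $w_i$ has an atom of mass at least $c$ at each end of $I$, and density $hR'(w)f_i(x_i^\top\beta+hR(w))$ between them. So the eigenvalues of $A(t)/n$ and $\nabla^2K(t)/n$ lie in $[c,C]$ when $x_{\max}|t|\le1$. By (1),

$$
ES(\beta)=\sum_ix_i\Big\{q-\int_IF_i(x_i^\top\beta+hR(w))\,dw\Big\}. \tag{8}
$$

Its derivative is $-A(0)$. Since $\int_IR=0$, we have $|ES(0)|\le Cnh^2$.

Consider a convex function whose Hessian is at least $cn$ on a ball of radius $\varrho$, and whose gradient at the center has norm $g<cn\varrho/2$. It has a unique minimizer, within $2g/(cn)$ of the center. Apply this to $E\{L(\beta)-L(0)\}$ with $\varrho=1/(4Bx_{\max})$ to obtain $\beta_\lambda$. For small $\delta$, every $\beta\in\mathcal N$ satisfies our initial supposition, and $|\nabla K(0)|=|ES(\beta)|\le Cn|\Delta|$. Applying the same fact to $K$ with $\varrho=1/x_{\max}$ gives $\tau$.

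Moving from $\beta_\lambda$ to $\beta$ and tilting by $t$, where $|t|\le C|\Delta|$, changes the law of $w_i$ by $O(|x_i||\Delta|)$ in total variation. By (A-1) and the bound on third moments,

$$
\nabla^2K(t)=nV_\lambda+O(n|\Delta|),\quad A(t)=nD_\lambda+O(n|\Delta|),\quad ES(\beta)=-nD_\lambda\Delta+O(n|\Delta|^2).
$$

Thus $K(t)=-nt^\top D_\lambda\Delta+nt^\top V_\lambda t/2+O(n|\Delta|^3)$ on a ball containing both $\tau$ and the minimizer of this quadratic. Minimization gives the equality in (7). The inequality follows from $|\Delta|\le\delta\sqrt B$.

For the last claim, let $\varrho$ be a small multiple of $\delta/x_{\max}$. Put $\beta_k^\pm=\beta_\lambda\pm\varrho D_\lambda^{-1}e_k$, where the $e_k$ are the coordinate vectors. By the expansion of $ES$ and Hoeffding's inequality, with probability at least $1-Ce^{-cn\varrho^2}$,

$$
|S(\beta_k^\pm)/n\pm\varrho e_k|\le\varrho/(2\sqrt p)
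$$

for all $k$ and both signs. By convexity, any minimizer $b$ satisfies $S(\beta_k^\pm)^\top(b-\beta_k^\pm)\ge0$. Hence every coordinate of $b-\beta_\lambda$ is at most $C\varrho+|b-\beta_\lambda|/(2\sqrt p)$ in absolute value, so $|b-\beta_\lambda|\le C\varrho$. ∎

### A.2 An Exact Formula

Fix $\beta\in\mathcal N$. Under the tilted expectation $E_\tau$, the $w_i$ are independent with laws $\mu_i$ and characteristic functions $\varphi_i$. Define

$$
g_i(w)=1_I(w)\,e^{\tau^\top x_iw}f_i(x_i^\top\beta+hR(w))\big/Ee^{\tau^\top x_iw_i}.
$$

For a set $H$ of indices, let $g_H$ be the image of the measure $\prod_{i\in H}g_i(w_i)\,dw_i$ under the map $\sum_{i\in H}x_iw_i$. Let $P_H$ be the tilted law of $S_H=\sum_{i\notin H}x_iw_i$, and let $X_H$ have columns $x_i$, $i\in H$. The measure

$$
m=m_\beta=\sum_{|H|=p}(\det X_H)^2\,g_H*P_H \tag{9}
$$

has a density, which we also denote by $m$.

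**Lemma 6.** *Let $\hat\beta(v)$ minimize $L(\beta)+v^\top\beta$, and let $\chi$ be continuous with compact support in $\mathcal N$. For almost every $v$ near zero,*

$$
E\chi(\hat\beta(v))=\int\chi(\beta)\,e^{K(\tau)-\tau^\top v}m_\beta(v)\,d\beta. \tag{10}
$$

*Also, $\hat\beta(\Omega/k)\to\hat\beta$ almost surely as $k\to\infty$.*

*Proof.* The function $L$ grows at least linearly, at a rate depending only on $q$ and the design. Minimizers therefore exist for all $v$ in a nonrandom ball about zero. They are unique for almost every such $v$, because the convex conjugate of $L$ is differentiable almost everywhere there.

Let $\chi_1$ be continuous with compact support in this ball. For $h>0$ the map $S$ is Lipschitz, and the area formula gives

$$
\int\chi_1(v)\chi(\hat\beta(v))\,dv=\int\chi(\beta)\chi_1(S(\beta))\det\Big\{\sum_i\psi'(u_i-x_i^\top\beta)x_ix_i^\top\Big\}d\beta.
$$

By Cauchy–Binet, the determinant equals $\sum_{|H|=p}(\det X_H)^2\prod_{i\in H}\psi'(u_i-x_i^\top\beta)$. Take expectations and substitute $w_i=\psi(u_i-x_i^\top\beta)$ for $i\in H$. This produces the measure (9) with $\tau$ replaced by zero. That measure has density $e^{K(\tau)-\tau^\top v}m_\beta(v)$, which proves (10).

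For $h=0$, let $h\downarrow0$ in the integrated identity. The losses converge uniformly, so the minimizers converge whenever the limiting one is unique. The untilted measures converge in total variation. Dominated convergence applies on both sides.

Finally, the points $\hat\beta(\Omega/k)$ are eventually bounded, and their limit points minimize $L$. Comparing objective values gives $\Omega^\top\hat\beta(\Omega/k)\le\Omega^\top\hat\beta$, which identifies the limit. ∎

### A.3 Characteristic Functions

Put

$$
d(t)=\sum_i\{1-|\varphi_i(t^\top x_i)|\},\qquad\Gamma=(1+d)e^{-d},\qquad\theta=(1+\kappa)^{1+p/2}e^{-\kappa}.
$$

Any product of all but at most $p+1$ of the factors $|\varphi_i(t^\top x_i)|$ is at most $Ce^{-d(t)}$.

**Lemma 7.** *We have $d(t)\ge cn|t|^2$ for $|t|\le t_0$, and $\kappa\ge cnh$. For every unit cube $Q$, of any orientation,*

$$
\int_{Q\cap\{|t|\ge t_0\}}\Gamma(t)\,dt\le C\theta n^{-p/2}. \tag{11}
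$$

*Let $\omega$ be a nonnegative measure with $|\hat\omega|\le C\Gamma$. If $\Pi$ is any translate of a nondegenerate parallelepiped with edges $z_1,\ldots,z_{p-1},y$, then*

$$
\omega(\Pi)\le Cn^{-p/2}(|y|+\theta)\prod_j(1+|z_j|). \tag{12}
$$

*Proof.* Cases with $|x_i|>2B^2$ contribute at most $n/(2B)$ to $\sum_i|x_i|^2$. By (A-2), for each unit vector $e$ there are thus at least $cn$ cases with $|x_i|\le2B^2$ and $|e^\top x_i|\ge(4B)^{-1/2}$. Select unused cases one at a time, taking $e$ orthogonal to the preceding members of the current $p$-tuple. This yields $N\ge cn$ disjoint $p$-tuples $H_1,\ldots,H_N$, whose members satisfy $|x_i|\le2B^2$, with $|\det X_{H_k}|\ge c$.

Each $\mu_i$ dominates $c(\delta_{q-1}+\delta_q)+ch\,\mathrm{Unif}(I)$. Hence

$$
1-|\varphi_i(s)|\ge c\{\sin^2(s/2)+h\min(s^2,1)\}.
$$

Summing over the tuples proves the first two claims.

For $d\ge\kappa$ we have $(1+d)e^{-d}\le C(1+\kappa)e^{-\kappa}e^{-d/(2+\kappa)}$. By Jensen's inequality,

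$$
e^{-d(t)/(2+\kappa)}\le\frac1N\sum_{k=1}^N\exp\Big\{-\frac{cN}{2+\kappa}\sum_{i\in H_k}\sin^2(t^\top x_i/2)\Big\}.
$$

In the $k$th term substitute $s_i=t^\top x_i$, $i\in H_k$. The image of $Q$ lies in a box with bounded sides. Each of the $p$ resulting integrals is at most $C\{(2+\kappa)/N\}^{1/2}$, which proves (11).

We next use the inequality of Esseen (1966). For a rectangular box with sides $l_j$, and in coordinates parallel to its sides,

$$
\omega(\text{box})\le C\prod_jl_j\int_{\{|t_j|\le1/l_j\ \text{for all }j\}}|\hat\omega(t)|\,dt.
$$

It follows by majorizing the indicator of the box with a product of Fejér kernels. For sides $1,\ldots,1,l$ with $l\le1$, the domain of integration is covered by $C/l$ unit cubes. Since $\int_{|t|\le t_0}\Gamma\le Cn^{-p/2}$, (11) gives $\omega(\text{box})\le Cn^{-p/2}(l+\theta)$.

When $|y|\le1$, $\Pi$ is covered by $C\prod_j(1+|z_j|)$ such boxes, with $l=|y|$ and with the short side normal to the $z_j$. For $|y|>1$, subdivide the edge $y$ as well and use $\theta\le C$. ∎

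### A.4 Cancellation of the Jumps

**Lemma 8.** *We have $\|m\|_\infty\le Cn^{p/2}$. For all $y\in\mathbb R^p$ and $T\ge1$,*

$$
\|m(\cdot+y)-m\|_\infty\le Cn^{p/2}\eta(|y|+\theta),\qquad
\int_{t_0\le|t|\le T}|\hat m|\le Cn^{p/2}\eta\,\theta(1+\log T)^p.
$$

*Proof.* If $\det X_H\ne0$, then $g_H$ has density at most $C/|\det X_H|$, supported on a parallelepiped with edges $x_i$, $i\in H$. Apply (12) to $P_H$ and use Hadamard's inequality to get

$$
\|m\|_\infty\le Cn^{-p/2}\sum_{|H|=p}\prod_{i\in H}|x_i|(1+|x_i|)\le Cn^{p/2}.
$$

*The derivative of $m$.* In the sense of distributions,

$$
g_i'=(\tau^\top x_i)g_i+\ell_i\mu_i.
$$

Inside $I$, $\ell_i(w)=(f_i'/f_i)(x_i^\top\beta+hR(w))$ if $h>0$, and $\ell_i(w)=0$ if $h=0$. At the ends of $I$,

$$
\ell_i(q-1)=\frac{f_i(x_i^\top\beta-qh)}{P(w_i=q-1)},\qquad
\ell_i(q)=-\frac{f_i(x_i^\top\beta+(1-q)h)}{P(w_i=q)}.
$$

Thus $|\ell_i|\le C$ and $|\hat g_i(s)|\le C/(1+|s|)$. Since $g_i'$ has total mass zero, $|E_\tau\ell_i(w_i)|\le C|\tau||x_i|$.

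For $|G|=p-1$, define the vector $a_G$ by $a_G^\top y=\det(X_G,y)$, so that $|a_G|\le\prod_{i\in G}|x_i|$. When $p=1$, $G$ is empty, $a_G=1$ and $g_G$ is the unit mass at zero. Put

$$
W_G=\sum_{j\notin G}x_j\ell_j(w_j),\qquad\nu_G(\cdot)=E_\tau[a_G^\top W_G;\,S_G\in\cdot\,].
$$

For $|H|=p$ and any $y$, Cramer's rule gives

$$
(\det X_H)^2y=\sum_{j\in H}(a_{H\setminus j}^\top y)(a_{H\setminus j}^\top x_j)\,x_j.
$$

Both sides vanish if $X_H$ is singular. Differentiating $g_H$ in the direction $x_j$, $j\in H$, replaces $g_j$ by $g_j'$. Using this in (9) and collecting terms by $G=H\setminus j$, we obtain

$$
\nabla m=\tau m+\sum_{|G|=p-1}a_G\,(g_G*\nu_G). \tag{13}
$$

*The size of $\nu_G$.* Let $b_j(t)=E_\tau[\ell_j(w_j)e^{\mathrm it^\top x_jw_j}]$. Centering the exponential and applying the Cauchy–Schwarz inequality gives

$$
|b_j(t)|\le C|\tau||x_j|+C\{1-|\varphi_j(t^\top x_j)|^2\}^{1/2}.
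$$

Hence $\sum_j|x_j||b_j(t)|\le Cn\eta\{1+d(t)\}^{1/2}$. Expand $W_G$ and $|W_G|^2$ and use independence. The diagonal terms of $|W_G|^2$ contribute at most $Cne^{-d(t)}$, and $n\le(n\eta)^2$. It follows that

$$
\big|E_\tau[W_Ge^{\mathrm it^\top S_G}]\big|\le Cn\eta\,\Gamma(t),\qquad
\big|E_\tau[|W_G|^2e^{\mathrm it^\top S_G}]\big|\le C(n\eta)^2\Gamma(t). \tag{14}
$$

So (12) applies to $\omega_G(\cdot)=E_\tau[1+|W_G|^2/(n\eta)^2;\,S_G\in\cdot\,]$. Also, $|\nu_G|\le n\eta|a_G|\,\omega_G$ as measures.

*Increments.* Let $\sigma_y$ be the uniform law on the segment from $-y$ to $0$. Then $m(\cdot+y)-m=(y^\top\nabla m)*\sigma_y$. In (13), terms with $a_G^\top y=0$ drop out. For the others, $g_G*\sigma_y$ has density at most $C/|a_G^\top y|$, supported on a parallelepiped with edges $y$ and $x_i$, $i\in G$. The factor $|a_G^\top y|$ cancels, and (12) gives

$$
\|m(\cdot+y)-m\|_\infty\le|\tau||y|\|m\|_\infty+Cn^{1-p/2}\eta(|y|+\theta)\sum_G|a_G|\prod_{i\in G}(1+|x_i|).
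$$

The sum is $O(n^{p-1})$, which proves the bound on increments.

*High frequencies.* The transform of $\nabla m-\tau m$ is $-(\tau+\mathrm it)\hat m$, and $|\tau+\mathrm it|\ge|t|$. For $|t|\ge t_0$, (13) and (14) therefore give

$$
|\hat m(t)|\le Cn\eta\,\Gamma(t)\sum_{G:\,a_G\ne0}|a_G|^2U_G(t),\qquad
U_G(t)=\Big(1+\frac{|t^\top a_G|}{|a_G|}\Big)^{-1}\prod_{i\in G}(1+|t^\top x_i|)^{-1}.
$$

On a unit cube, $U_G$ varies by a factor of at most $C\prod_{i\in G}(1+|x_i|)$. The change of variables to $t^\top a_G/|a_G|$ and $t^\top x_i$, $i\in G$, has Jacobian $|a_G|$. Hence

$$
\int_{|t|\le T+\sqrt p}U_G\le C|a_G|^{-1}(1+\log T)^p\prod_{i\in G}(1+|x_i|).
$$

Applying (11) cube by cube, we find

$$
\int_{t_0\le|t|\le T}|\hat m|\le Cn^{1-p/2}\eta\,\theta(1+\log T)^p\sum_G|a_G|\prod_{i\in G}(1+|x_i|)^2.
$$

This sum is also $O(n^{p-1})$, by the bound on third moments. ∎

### A.5 Proof of Theorem 1

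Choose a probability density $J$ with a finite first moment whose Fourier transform vanishes outside the unit ball. Put $T=e^\kappa$ and $J_T(v)=T^pJ(Tv)$. Since $1/T\le\theta$, Lemma 8 gives

$$
\|m-m*J_T\|_\infty\le Cn^{p/2}\eta\theta. \tag{15}
$$

The function $m*J_T$ is continuous, and its value at zero is $(2\pi)^{-p}\int\hat m(t)\hat J(t/T)\,dt$. By (9) and Lemma 7,

$$
|\hat m(t)|\le Cn^pe^{-cn|t|^2},\qquad|t|\le t_0. \tag{16}
$$

Use $\hat J(t/T)=1+O(|t|/T)$ on this range and Lemma 8 outside it. Then

$$
(m*J_T)(0)=(2\pi)^{-p}\int_{|t|\le t_0}\hat m(t)\,dt+O\big(n^{p/2}\eta\theta(1+\kappa)^p\big). \tag{17}
$$

Since $n/x_{\max}^2\ge cn^{1/3}$, (16) lets us restrict the integral to $|t|\le c_0/x_{\max}$, for a small constant $c_0$. The resulting error is smaller than every power of $n^{-1}$. On this range $|\varphi_i(t^\top x_i)-1|\le1/2$, and Cauchy–Binet gives

$$
\hat m(t)=e^{n\bar K(t)}\det A(\tau+\mathrm it),\qquad\bar K(t)=\{K(\tau+\mathrm it)-K(\tau)\}/n.
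$$

By (A-3), the derivatives of $\bar K$ up to order $r+2$ are bounded there. So are those of $\det A(\tau+\mathrm it)/\det A(\tau)$ up to order $r$. As $\nabla\bar K(0)=0$, the exponent in $\Psi(\varepsilon,z)$ equals

$$
\int_0^1(1-s)\,z^\top\{\nabla^2\bar K(s\varepsilon z)-\nabla^2\bar K(0)\}z\,ds.
$$

For $|\varepsilon z|\le c_0/x_{\max}$ and small $c_0$, its modulus is at most $z^\top V_\tau z/4$. Its $j$th derivative in $\varepsilon$ is $O(|z|^{j+2})$ for $j\le r$. Consequently,

$$
|\partial_\varepsilon^r\Psi(\varepsilon,z)|\le C(1+|z|)^{3r}e^{z^\top V_\tau z/4}.
$$

The Taylor coefficients of order below $r$ are polynomials in $z$ with bounded coefficients, so $|c_j|\le C$. Those of odd order are odd in $z$, because $\Psi(-\varepsilon,-z)=\Psi(\varepsilon,z)$.

Now

$$
\hat m(z/\sqrt n)=\det A(\tau)\,\Psi(n^{-1/2},z)\,e^{-z^\top V_\tau z/2}.
$$

Integrate the Taylor expansion of $\Psi$ and extend the polynomial terms to all of $\mathbb R^p$. The odd terms vanish, and

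$$
(2\pi)^{-p}\int_{|t|\le t_0}\hat m(t)\,dt=e^{-K(\tau)}\tilde\pi_r(\beta)+O(n^{p/2-r/2}). \tag{18}
$$

Let $\mathcal E(\beta)$ denote the right side of (2). By Lemma 5, $e^{-K(\tau)}\tilde\pi(\beta)\asymp n^{p/2}$. Since $\Omega$ is bounded and has a density, (15), (17) and (18) give, for each $\beta\in\mathcal N$,

$$
\limsup_{k\to\infty}\Big|E\big[e^{K(\tau)-\tau^\top\Omega/k}m_\beta(\Omega/k)\big]-\tilde\pi_r(\beta)\Big|\le\mathcal E(\beta)\tilde\pi(\beta).
$$

These expectations are bounded uniformly in $\beta$ and $k$, because $K(\tau)\le0$ and $\|m\|_\infty\le Cn^{p/2}$. Lemma 6 and Fatou's lemma now give

$$
\Big|E\chi(\hat\beta)-\int\chi\,\tilde\pi_r\Big|\le\int|\chi|\,\mathcal E\,\tilde\pi
$$

for every continuous $\chi$ with compact support in $\mathcal N$. Hence $\hat\beta$ has a density on $\mathcal N$, and a version of it satisfies (2). The remaining claims are in Lemmas 5 and 7. ∎

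### A.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* For small $c$, the ball $|\Delta|\le cn^{-1/3}$ lies in $\mathcal N$. Since $(1+\kappa)^{3p}e^{-\kappa}\le C$, (2) and (7) give (3).

Integrating (3) over the ball shows that its complement has probability $O(n^{-1/2})$. It follows that the law of $\sqrt n(\hat\beta-\beta_\lambda)$ is within $Cn^{-1/2}$ of $N(0,\Sigma_\lambda)$ in total variation. By (A-1) and $|\beta_\lambda|\le Ch^2$, we have $\Sigma_\lambda=\Sigma_\infty+O(h)$. Thus $d_n$ differs by $O(n^{-1/2}+h)$ from the distance between $N(\sqrt n\beta_\lambda,\Sigma_\infty)$ and $N(0,\Sigma_\infty)$. That distance has exact order $\min(1,\sqrt n|\beta_\lambda|)$. Since $2h\le n^{-1/2}+\sqrt nh^2$, (4) follows.

Finally, (8) gives

$$
ES(0)=-\frac{q(1-q)}6h^2\sum_if_i'(0)x_i+o(nh^2).
$$

Combining this with $0=ES(\beta_\lambda)=ES(0)-n\{D_{1n}+O(h)\}\beta_\lambda$ proves (5). ∎

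*Proof of Proposition 3.* For $q=1/2$ we have $R(w)=w$. The continuous part of $\mu_i$ therefore has density $hf_i(0)\{1+O(h+|\beta|)\}$ on $I$. Treating this part and the two atoms separately gives

$$
1-|\varphi_i(s)|\ge c\sin^2(s/2)+hf_i(0)\Big\{1-\Big|\frac{\sin(s/2)}{s/2}\Big|-C(h+|\beta|)\Big\}.
$$

Fix $s_0>0$. For $|s|\ge s_0$, completing the square in $|\sin(s/2)|$ shows that the right side is at least $hf_i(0)\{1-C(h+|\beta|)\}$.

The design points form only finitely many bases of $\mathbb R^p$. We may thus choose $s_0$ so that, whenever $|t|\ge t_0$, the points with $|t^\top x_i|<s_0$ lie in a proper subspace. Hence

$$
\kappa\ge h\Lambda_n\{1-C(h+|\beta|)\}\ge h\Lambda_n-C(1+\sqrt n|\Delta|),
$$

where we used $h\le n^{-1/2}$ and $\Lambda_n\le Bn$. It follows that

$$
(1+\kappa)^{3p}e^{-\kappa}\le C(1+h\Lambda_n)^{3p}e^{-h\Lambda_n}e^{C\sqrt n|\Delta|}.
$$

Integrate (2) against the Gaussian bound in (7), and add $P(\hat\beta\notin\mathcal N)\le Ce^{-cn}$. This gives (6). ∎
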